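\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\X}{\mathcal X}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Bb}{\mathcal B}
\newcommand{\Q}{\mathsf Q}
\newcommand{\st}{\mathbf t}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Calder\'on's problem with random tree Besov priors --\\ Imaging fractals from the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
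\maketitle

\textbf{Abstract.} We study Calder\'on's problem in dimension $d\ge3$ when the log-conductivity is drawn from a random tree Besov prior with $C^2$ wavelets supported inside the body. We assume that the draws are H\"older continuous and have more than half a derivative in $L^2$. If the singular set has dimension at most $d-1$, the second condition follows from the first, and the H\"older exponent can be arbitrarily small. We show that the full Dirichlet-to-Neumann map determines the conductivity within a class of full prior measure, with conditional logarithmic stability. For noisy data generated from the prior, the posterior contracts at a logarithmic rate. When the $L^2$-smoothness lies strictly between one half and one, we also recover the fractal by an explicit formula: for suitable probing directions, a rescaled scattering transform converges almost surely to the Fourier transform of the natural measure on the singular set.

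\section{Introduction}

A prior for an inverse problem should describe the objects that one expects to see, and the measurement should be able to tell its draws apart. These requirements pull in opposite directions. Lungs, bone and fractured rock are irregular on many scales, whereas uniqueness theorems for nonlinear inverse problems usually ask for smoothness.

Kekkonen, Lassas, Saksman and Siltanen \cite{KLSS} addressed the first requirement. They modified the Besov priors of \cite{LSS} by keeping only the wavelets that belong to a Galton--Watson tree. The draws are then singular on a random fractal $\tau$ of prescribed Hausdorff dimension $\gamma$. These priors have since been used for denoising and deconvolution \cite{KT} and as log-coefficients of elliptic equations \cite{SS}. It has remained open whether such a fractal can be seen in a nonlinear boundary measurement.

We consider this question for electrical impedance tomography. Let $\Omega\subset\R^d$, $d\ge3$, be a bounded smooth domain, and let $\sigma=e^f$ be the conductivity. A boundary voltage $\phi$ produces a potential $u$ and a boundary current $\Lambda_\sigma\phi$, given by
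\[
L_\sigma u:=-\nabla\cdot(\sigma\nabla u)=0\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=\phi,\qquad \Lambda_\sigma\phi=\sigma\partial_nu|_{\partial\Omega}.
\]
Calder\'on \cite{Cal} asked whether the Dirichlet-to-Neumann map $\Lambda_\sigma$ determines $\sigma$. As in \cite{AN}, we model noisy data by
\begin{equation}\label{eq:data}
M_{mn}=\langle(\Lambda_\sigma-\Lambda_1)\phi_m,\phi_n\rangle+\varepsilon w_{mn},\qquad m,n\ge1.
\end{equation}
Here the $w_{mn}$ are independent standard Gaussian variables, and $(\phi_m)$ is a real orthonormal basis of Laplace--Beltrami eigenfunctions on $\partial\Omega$, ordered by eigenvalue.

In the plane, uniqueness holds for all bounded $f$ \cite{AP}. In higher dimensions it depends on regularity. The theorem of Sylvester and Uhlmann \cite{SU} was extended to $C^1$ and Lipschitz conductivities in \cite{HT,CR}, and to $W^{1,d}$, $d=3,4$, in \cite{Hab}. Recent preprints reach $W^{1,2}$ \cite{CJLT} and, for $d=3$, H\"older exponents above approximately $0.8146$ \cite{Liu}; see \cite{Border} for fractional Sobolev classes. On the other hand, there are counterexamples for bounded conductivities \cite{OA1} and below $W^{1,2}$ \cite{Sharp}. The statistical theory of \cite{AN} concerns smooth conductivities, and the high-probability stability estimates of \cite{Random} concern randomly truncated priors.

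In this paper we show that random tree Besov priors lead to a uniquely solvable problem well below these deterministic thresholds. Two exponents describe a $B^s_{pp}$-random variable with wavelet density $\beta=2^{\gamma-d}$:
\[
\alpha=s-\frac dp,\qquad t=\alpha+\frac{d-\gamma}2 .
\]
The first measures H\"older regularity and the second measures regularity in $L^2$. Throughout we assume that the wavelets are $C^2$, that their supports lie in $\Omega$, and that
\begin{equation}\label{eq:A}
\alpha>0\qquad\text{and}\qquad t>\tfrac12 .
\end{equation}
For $\beta\le1/2$, which includes the densities used in the algorithms of \cite{KLSS,KT}, condition \eqref{eq:A} only asks that $\alpha>0$. For example, we may take $d=3$, $\gamma=2$ and $\alpha=0.01$. Then $t=0.51$, and neither the $W^{1,2}$ theorem nor the H\"older theorem applies.

We prove three results under these assumptions. First, almost every draw belongs to a deterministic class on which $\sigma\mapsto\Lambda_\sigma$ is injective and conditionally logarithmically stable (Theorems \ref{thm:stab} and \ref{thm:random}). The class does not depend on the parameters of the prior or on the wavelets. Second, if $t<1$, the fractal can be read directly from the data. The reconstruction method of Nachman and Novikov \cite{Nac,Nov} takes the limit of a scattering transform at a large complex frequency of size $\lambda$. We show that a periodic version of this transform, divided by $\lambda^{2-2t}$, converges along $\lambda=2^J$ to a deterministic multiple of the Fourier transform of the natural measure on $\tau$. The multiple is non-zero for suitable directions (Theorem \ref{thm:fractal}). Third, when $f$ is drawn from the prior, the posterior given \eqref{eq:data} contracts around $f$ at a logarithmic rate (Theorem \ref{thm:post}).

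Because the scattering transform diverges, the usual uniqueness proof is not available. We use Carleman estimates with linear weights to continue a mixed Green function towards its pole, and show that its singularity is weaker than that of a dipole. Continuation of Green functions goes back to the analytic setting of \cite{LTU}. Mixed Green kernels and the transfer of solutions between two media are central to the solution of the smooth anisotropic problem in \cite{OA2}; see also \cite{Aniso}, and \cite{CGO} for an approach to smooth local problems by linear phases.

Our Carleman estimates use the norms of \cite{HT}, H\"ahner's periodic setting \cite{Hah}, and frequency-dependent smoothing as in \cite{PPU}. Gains from randomness for Schr\"odinger operators appear in \cite{Bou} and, through matrix concentration, in \cite{BDH}. Here we need the randomness of both the coefficients and the tree. Theorem \ref{thm:fractal} is related in spirit to \cite{LPS}, where the local strength of a Gaussian potential is recovered from high-energy data for a single realisation.

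We do not treat $t\le1/2$, Haar wavelets, or conductivities that are rough up to $\partial\Omega$. Uniqueness is proved within the class mentioned above, and not against all bounded conductivities.

Section \ref{sec:prior} recalls the prior and sets up the weighted spaces. Uniqueness and stability are proved in Section \ref{sec:unique}. Section \ref{sec:rec} contains the reconstruction formula and the result on the posterior.

\section{Priors and weighted spaces}\label{sec:prior}

\subsection{Random tree Besov variables}

Let $\Psi^\ell\in C^2(\R^d)$, $1\le\ell\le2^d-1$, be real wavelets of an orthonormal basis, supported in $[-L,L+1]^d$ for an integer $L$. To a node $\nu=(j,k)$, with $j\ge0$ and $k\in\{0,\dots,2^j-1\}^d$, we attach
\[
Q_\nu=2^{-j}(k+[0,1]^d),\qquad \widetilde Q_\nu=2^{-j}(k+[-L,L+1]^d),\qquad f^\ell_\nu(x)=2^{-\alpha j}\Psi^\ell(2^jx-k).
\]
The cubes $\widetilde Q_\nu$ have bounded overlap on each level, and the cube of a child lies in that of its parent. We assume that $[-L,L+1]^d\subset\Omega$.

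The random tree $T$ contains the root, and each of the $2^d$ children of a node of $T$ is kept independently with probability $\beta=2^{\gamma-d}\in(0,1]$. We write $T_j$ for level $j$ of $T$. The variables $X^\ell_\nu$ are independent of $T$ and of each other, with density proportional to $\exp(-|x|^p/(2\kappa^p))$, where $\kappa>0$ and $1\le p<\infty$. The prior $\Pi$ is the law of
\begin{equation}\label{eq:f}
f=\sum_{\nu\in T}\sum_\ell X^\ell_\nu f^\ell_\nu .
\end{equation}
This is the series of \cite[Definition 3]{KLSS}, considered on all of $\R^d$. We denote the parts of \eqref{eq:f} with $j\le J$ and $j>J$ by $f_{\le J}$ and $f_{>J}$, and set
\[
\delta_*=\min\{\alpha,\ t-\tfrac12,\ \tfrac12\}>0 .
\]

By the Borel--Cantelli lemma there is an almost surely finite $C$ such that
\begin{equation}\label{eq:coef}
|X^\ell_{(j,k)}|\le C(1+j)\qquad\text{for all }j,k,\ell .
\end{equation}
Hence $f\in C^\delta(\R^d)$ for $0<\delta<\delta_*$. Since the coefficients are independent and centred, $\E\|f\|_{H^{1/2+\delta}}^2\le C\sum_j2^{2j(1/2+\delta-t)}<\infty$. Thus
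\begin{equation}\label{eq:reg}
f\in C^\delta\cap H^{1/2+\delta}\quad\text{almost surely, for }0<\delta<\delta_* .
\end{equation}

Put $\tau_j=\bigcup_{\nu\in T_j}Q_\nu$ and $\tau=\bigcap_j\tau_j$, and suppose that $\gamma>0$. Then $\dim_H\tau=\gamma$ almost surely on $\{\tau\ne\emptyset\}$, and $\tau$ is the singular support of $f$ when the regularity of the wavelets exceeds $s$ \cite[Theorems 4 and 5]{KLSS}. For each node, the number of its descendants in $T_j$ divided by $2^{j\gamma}$ converges almost surely, and the limit is positive if there are infinitely many descendants \cite[Chapter I]{AtN}. Consequently the weak limit
\[
\mu=\lim_{j\to\infty}\mu_j,\qquad \mu_j=2^{-j\gamma}\sum_{(j,k)\in T_j}\delta_{2^{-j}k},
\]
exists and has support $\tau$, almost surely. We call $\mu$ the natural measure on $\tau$.

On $\{\tau\neq\emptyset\}$, level $j$ of \eqref{eq:f} has $L^2$ norm comparable to $2^{-tj}$, and infinitely many coefficients exceed one. So if $t<1$, almost every draw with $\tau\ne\emptyset$ lies neither in $H^1$ nor in any $C^{\alpha'}$ with $\alpha'>\alpha$.

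\subsection{Spaces adapted to exponential weights}

Fix a ball $B$ centred at the origin that contains all points within distance $3$ of $\Omega$, and fix $R$ larger than its radius. For $\rho\in\R^d$ we write
\[
\lambda=\max\{1,|\rho|\},\qquad Dv=(\lambda v,\nabla v).
\]
Constants $c$ and $C$ never depend on $\rho$.

In the rest of this section $\lambda\ge2$. Choose orthonormal coordinates with the first axis along $\rho$, and in these coordinates set
\[
\Q=(-\pi R,\pi R)^d,\qquad \LL=R^{-1}\big(\Z^d+(\tfrac12,0,\dots,0)\big),\qquad m(\eta)=|\eta|^2-\lambda^2+2i\rho\cdot\eta .
\]
On $\LL$ we have $|m|\ge\lambda/R$, and $|m(\eta)|$ is comparable to $|\eta|^2$ when $|\eta|\ge2\lambda$. Let $\X$ be the Hilbert space of functions $v=\sum_{\eta\in\LL}v_\eta e^{i\eta\cdot x}$ on $\Q$ with finite norm
\[
\|v\|_\X^2=(2\pi R)^d\sum_{\eta\in\LL}|m(\eta)|\,|v_\eta|^2 .
\]
Then $H^1_0(B)\subset\X\subset H^1(\Q)$. We split $\X=\X^\flat\oplus\X^\sharp$ according to whether $|\eta|<2\lambda$ or $|\eta|\ge2\lambda$, so that $\dim\X^\flat\le C\lambda^d$.

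For $v,w\in H^1(\Q)$ define the bilinear form
\[
P(v,w)=\int_\Q(\nabla-\rho)v\cdot(\nabla+\rho)w\,dx .
\]
We identify a bounded form $U$ on $\X$ with the operator $v\mapsto U(v,\cdot)$ from $\X$ to its dual $\X^*$, and write $\|U\|$ for the norm of this operator. On $\X$ we have $P(v,w)=(2\pi R)^d\sum m(\eta)v_\eta w_{-\eta}$. Hence $P:\X\to\X^*$ is an isometric isomorphism.

\begin{lemma}\label{lem:free}
Let $v\in\X$, $y\in\R^d$ and $r>0$. All $L^2$ norms below are taken within $\Q$.
\begin{itemize}
\item[(i)] $\|Dv\|_2^2\le C\lambda\|v\|_\X^2$. If $v\in\X^\sharp$, then $\|Dv\|_2\le C\|v\|_\X$.
\item[(ii)] $\#\{\eta\in\LL:|m(\eta)|\le N\lambda\}\le CN^2\lambda^{d-2}$ for $1\le N\le7\lambda$.
\item[(iii)] $\|Dv\|_{L^2(B(y,r))}^2\le C(1+\lambda r)\|v\|_\X^2$.
\item[(iv)] If $F\in\X^*$ and $|F(w)|\le\|Dw\|_2$ for all $w\in\X$, then
$\|P^{-1}F\|_{L^2(B(y,1/\lambda))}\le C\lambda^{-1}(\log\lambda)^{1/2}$.
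\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the lower bounds on $|m|$.

Partition $\LL$ into sets $\LL_2,\dots,\LL_d$ so that $|\eta_a|=\max_{n\ge2}|\eta_n|$ on $\LL_a$, and fix all coordinates except $\eta_1$ and $\eta_a$. We claim that at most $CN^2$ such points of $\LL_a$ satisfy $|m|\le N\lambda$. This condition gives $|\eta_1|\le N/2$ and $||\eta|^2-\lambda^2|\le N\lambda$. If $N>\lambda/2$, then $|\eta|\le CN$ and the claim follows. If $N\le\lambda/2$, then $|\eta_a|\ge c\lambda$, so for each $\eta_1$ the number $|\eta_a|$ lies in an interval of length $CN$. This proves the claim. The remaining coordinates take at most $C\lambda^{d-2}$ values, and (ii) follows.

By (i) and monotonicity it suffices to prove (iii) for $1/\lambda\le r\le1$. The frequencies with $|m|>\lambda/r$ satisfy $\lambda^2+|\eta|^2\le C\lambda r|m|$, so Parseval's identity handles them. For the other frequencies in $\LL_a$ we have $|\eta|\le2\lambda$, and the claim gives $\sum_{\eta_1,\eta_a}|m|^{-1}\le C/(\lambda r)$. Apply the Cauchy--Schwarz inequality in $(\eta_1,\eta_a)$ and Parseval's identity in the other variables. For this part of $v$, the integral of $|Dv|^2$ over any slice with $(x_1,x_a)$ fixed is then at most $C\lambda r^{-1}\|v\|_\X^2$. Integration over a square of side $2r$ proves (iii).

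In (iv) the Fourier coefficients of $P^{-1}F$ are $F_\eta/m(\eta)$, where $\sum|F_\eta|^2/(\lambda^2+|\eta|^2)\le C$. The component in $\X^\sharp$ therefore has $L^2$ norm at most $C/\lambda$. By (ii), the component in $\X^\flat$ is bounded pointwise by
\[
C\lambda\Big(\sum_{|\eta|<2\lambda}|m(\eta)|^{-2}\Big)^{1/2}\le C\lambda^{d/2-1}(\log\lambda)^{1/2}.
\]
The ball has volume $C\lambda^{-d}$, and (iv) follows.
\end{proof}

\subsection{A partial Liouville transformation}

Let $g=g_1+g_2$, where $g_1\in C^2_c(\Omega)$ and $g_2\in C_c(\Omega)$ may be complex, and put $b=\frac12\nabla g_1$. One integration by parts gives, for $v,w\in H^1(\Q)$,
\begin{equation}\label{eq:liou}
\int_\Q e^g\,\nabla(e^{-\rho\cdot x-g_1/2}v)\cdot\nabla(e^{\rho\cdot x-g_1/2}w)\,dx=(P+V+W)(v,w),
\end{equation}
where
\begin{align*}
V(v,w)&=\int\tfrac12(\Delta g_1)vw+g_2\,(\nabla-\rho)v\cdot(\nabla+\rho)w\,dx,\\
W(v,w)&=\int(b\cdot b)vw+(e^{g_2}-1)(\nabla-\rho-b)v\cdot(\nabla+\rho-b)w-g_2\,(\nabla-\rho)v\cdot(\nabla+\rho)w\,dx .
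\end{align*}
The form $V$ is linear in $(g_1,g_2)$. Set $H=\lambda^{-2}|\Delta g_1|+\lambda^{-1}|\nabla g_1|+|g_2|$. Then
\begin{equation}\label{eq:VW}
|V(v,w)|\le C\int H|Dv||Dw|\,dx,\qquad |W(v,w)|\le C\int H^2|Dv||Dw|\,dx,
\end{equation}
where the second bound requires $\|H\|_\infty\le1$.

\section{Uniqueness for conductivities with fractal singularities}\label{sec:unique}

\subsection{A deterministic criterion}

Functions in $H^1_0(B)$ are extended by zero, and $L_\sigma$ is applied to them as distributions on $\R^d$. For a given $\rho$ we write
\[
\|F\|_*=\sup\{|\langle F,w\rangle|:\ w\in H^1(\R^d),\ \|Dw\|_2\le1\}.
\]

\begin{definition}\label{def:class}
Let $0<\delta<1/2$ and $K\ge1$. The class $\Ss(\delta,K)$ consists of the conductivities $\sigma=e^g$, where $g$ is real and vanishes outside $\Omega$, such that $\|g\|_{C^\delta}+\|g\|_{H^{1/2+\delta}}\le K$ and
\begin{equation}\label{eq:carl}
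\lambda^{-1}\|D(e^{\rho\cdot x}u)\|_2+\lambda^{1/2+\delta}\sup_y\|e^{\rho\cdot x}u\|_{L^2(B(y,1/\lambda))}\le K\|e^{\rho\cdot x}L_\sigma u\|_*
\end{equation}
for all $\rho\in\Z^d$ and $u\in H^1_0(B)$. We denote the union of these classes by $\Ss$.
\end{definition}

The first term in \eqref{eq:carl} is the usual Carleman estimate. The second limits concentration in a ball whose radius is one wavelength. Each $\Ss(\delta,K)$ is compact in the uniform norm, by the Arzel\`a--Ascoli theorem and because the defining inequalities pass to uniform limits. Any two members of $\Ss$ lie in a common class $\Ss(\delta,K)$.

In this subsection all functions are real, and constants depend only on $\delta$, $K$, $\Omega$ and $B$. We use the interior estimates for solutions of $L_\sigma u=0$: local boundedness, Caccioppoli's inequality and the $C^{1,\delta}$ estimate \cite[Chapter 8]{GT}.

For $w\in H^1(\R^d)$, let $\Pp_\sigma w$ be the function that equals $w$ outside $B$ and solves $L_\sigma u=0$ in $B$ with the boundary values of $w$. For $h\in L^2(B)$, let $\Gg_\sigma h\in H^1_0(B)$ solve $L_\sigma u=h$ in $B$. Testing with $w-\Pp_\sigma w$ gives
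\begin{equation}\label{eq:green}
\langle L_\sigma\Gg_\sigma h,w\rangle=\int_Bh\,(w-\Pp_\sigma w)\,dx .
\end{equation}

We first show that the boundary data control the interior values of solutions. For two conductivities we put $\Ee=\|\Lambda_{\sigma_1}-\Lambda_{\sigma_2}\|_{H^{1/2}\to H^{-1/2}}$. Negative powers of $\log(2+1/\Ee)$ are read as zero when $\Ee=0$.

\begin{lemma}\label{lem:transfer}
If $\sigma_1,\sigma_2\in\Ss(\delta,K)$ and $\|w\|_{H^1}\le1$, then
\[
\|\Pp_{\sigma_1}w-\Pp_{\sigma_2}w\|_{L^2(B)}\le C\big(\log(2+1/\Ee)\big)^{-\delta}.
\]
\end{lemma}

\begin{proof}
Write $L_i=L_{\sigma_i}$ and $u_i=\Pp_{\sigma_i}w$. Replace $u_2$ inside $\Omega$ by the $\sigma_1$-solution with the same trace, and call the result $\tilde u$. For $\varphi\in H^1_0(B)$ we have $\langle L_1\tilde u,\varphi\rangle=\langle(\Lambda_{\sigma_1}-\Lambda_{\sigma_2})u_2,\varphi\rangle$. Taking $\varphi=\tilde u-u_1$ gives
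\begin{equation}\label{eq:outside}
\|u_1-u_2\|_{L^2(B\setminus\Omega)}\le C\Ee .
\end{equation}
It is therefore enough to find $C_0\ge1$ such that
\begin{equation}\label{eq:goal}
|u_1(x_0)-u_2(x_0)|\le Cn^{-\delta}
\end{equation}
whenever $x_0\in\Omega$ and $n\ge16$ is an integer with $\Ee\le e^{-C_0n}$.

\emph{Step 1: representing the value at $x_0$.} Set $e_\rho(y)=e^{\rho\cdot(y-x_0)}$. Suppose that $u\in H^1_0(B)$ solves $L_iu=0$ in $B(y,1/\lambda)$. Local boundedness and \eqref{eq:carl} give
\begin{equation}\label{eq:point}
e_\rho(y)|u(y)|\le C\lambda^{(d-1)/2-\delta}\|e_\rho L_iu\|_* .
\end{equation}
Let $A=\{y\in B:\operatorname{dist}(y,\Omega)>2\}$, and let $\chi\in C_c^\infty(B)$ equal one near $B\setminus A$. If $u\in H^1(B)$ solves $L_2u=0$ in $B$, then $L_2(\chi u)=u\Delta\chi-2\nabla\cdot(u\nabla\chi)$. Applying \eqref{eq:point} to $\chi u$, with $-\rho$ in place of $\rho$, we get
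\[
|u(x_0)|\le C\lambda^{(d-1)/2-\delta}\|e_{-\rho}u\|_{L^2(A)} .
\]
By the Hahn--Banach theorem, for each $\rho\in\Z^d$ there is $h_\rho\in L^2(A)$ with
\begin{equation}\label{eq:h}
u(x_0)=\int_Ah_\rho u\,dx\ \text{ for all such }u,\qquad \|e_\rho h_\rho\|_2\le C\lambda^{(d-1)/2-\delta}.
\end{equation}
In particular $\int h_0\,dx=1$.

\emph{Step 2: passing to the other conductivity.} Put $Z_\rho=\Gg_{\sigma_1}(h_0-h_\rho)$. The function $h_0-h_\rho$ annihilates all $\sigma_2$-solutions in $B$. Hence \eqref{eq:green} gives
\[
L_1Z_\rho=h_0-h_\rho+Y_\rho,\qquad \langle Y_\rho,\varphi\rangle=\int_A(h_0-h_\rho)(\Pp_{\sigma_2}\varphi-\Pp_{\sigma_1}\varphi)\,dx .
\]
The error $Y_\rho$ is supported on $\partial B$. By \eqref{eq:outside} and \eqref{eq:h}, its $H^{-1}$ norm is at most $C\Ee e^{C|\rho|}$. We choose $C_0$ so large that $\|e_{\rho'}Y_\rho\|_{H^{-1}}\le Ce^{-n}$ whenever $|\rho|,|\rho'|\le2n$.

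For lattice points in this range with $|\rho-\rho'|=1$, the weights $e_\rho$ and $e_{\rho'}$ are comparable on $B$. Since $\|\cdot\|_*\le\lambda^{-1}\|\cdot\|_2$, we obtain
\[
\|e_\rho L_1(Z_\rho-Z_{\rho'})\|_*\le C\lambda^{(d-3)/2-\delta}.
\]
Each $Z_\rho$ solves $L_1Z_\rho=0$ in $B(x_0,2)$. Thus \eqref{eq:point} and the first term of \eqref{eq:carl} give
\begin{gather}
|Z_\rho(y)-Z_{\rho'}(y)|\le C\lambda^{d-2-2\delta}e_{-\rho}(y)\qquad\text{for }|y-x_0|\le1,\label{eq:step1}\\
\|e_\rho(Z_\rho-Z_{\rho'})\|_2+\|e_\rho\nabla(Z_\rho-Z_{\rho'})\|_2\le C\lambda^{d/2}.\label{eq:step2}
\end{gather}

\emph{Step 3: summing along lattice paths.} Let $\omega$ run through the $2d$ unit vectors of $\Z^d$. The cones
\[
\mathcal C_\omega=\{y:\ \omega\cdot(y-x_0)>|y-x_0|/(2\sqrt d)\}
\]
cover $\R^d\setminus\{x_0\}$. Put $Z^\omega=Z_{n\omega}$. Since $Z_0=0$, summing \eqref{eq:step1} along $0,\omega,\dots,n\omega$ yields
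\begin{equation}\label{eq:pole}
|Z^\omega(y)|\le C\sum_{l\ge1}l^{d-2-2\delta}e^{-cl|y-x_0|}\le C|y-x_0|^{1-d+2\delta},\qquad y\in\mathcal C_\omega\cap B(x_0,1).
\end{equation}

Let $r=n^{-1/2}$. If two different cones meet, then $\omega\perp\omega'$. Consider the lattice path formed by the segments from $n\omega$ to $n\omega+n\omega'$ and from there to $n\omega'$. Every $\rho$ on this path satisfies $e_\rho\ge e^{c\sqrt n}$ on $\mathcal C_\omega\cap\mathcal C_{\omega'}\setminus B(x_0,r)$. Summing \eqref{eq:step2} along the path gives
\begin{equation}\label{eq:overlap}
\|Z^\omega-Z^{\omega'}\|_{H^1(\mathcal C_\omega\cap\mathcal C_{\omega'}\setminus\overline{B(x_0,r)})}\le Ce^{-c\sqrt n}.
\end{equation}

\emph{Step 4: Green's formula.} Take a smooth partition of unity subordinate to the cones and homogeneous of degree zero about $x_0$, and multiply it by a radial cut-off. We get functions $\chi_\omega$ supported in $\mathcal C_\omega\setminus B(x_0,r)$, with $|\nabla\chi_\omega|\le C/r$ and $\sum\chi_\omega=1$ outside $B(x_0,2r)$.

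Let $U=u_1-u_1(x_0)$. Test the equation of $Z^\omega$ with $\chi_\omega U$, test the equation of $U$ with $\chi_\omega Z^\omega\in H^1_0(B)$, subtract, and sum over $\omega$. The terms containing $Y_{n\omega}$ are $O(e^{-cn})$. So are those containing $h_{n\omega}$, because $e_{n\omega}\ge e^{cn}$ on $A\cap\mathcal C_\omega$. Therefore
\begin{equation}\label{eq:flux}
\int_Ah_0U\,dx=\sum_\omega\int_B\sigma_1\nabla\chi_\omega\cdot(U\nabla Z^\omega-Z^\omega\nabla U)\,dx+O(e^{-cn}).
\end{equation}
By \eqref{eq:outside} and \eqref{eq:h}, the left-hand side is $u_2(x_0)-u_1(x_0)+O(\Ee)$.

Outside $B(x_0,2r)$ we have $\sum\nabla\chi_\omega=0$. At a point of $\mathcal C_{\omega'}$ in this region we may thus replace every $Z^\omega$ by $Z^\omega-Z^{\omega'}$. By \eqref{eq:overlap}, the region contributes $O(r^{-1}e^{-c\sqrt n})$ to \eqref{eq:flux}.

Inside $B(x_0,2r)$ we have $|U|\le Cr$ and $|\nabla U|\le C$. By \eqref{eq:pole} and Caccioppoli's inequality, the $L^1$ norm of $|Z^\omega|+r|\nabla Z^\omega|$ over $\operatorname{supp}\chi_\omega\cap B(x_0,2r)$ is at most $Cr^{1+2\delta}$. This region contributes at most $Cr^{2\delta}=Cn^{-\delta}$, and \eqref{eq:goal} follows.
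\end{proof}

To pass from solutions to conductivities we need a solution with non-vanishing gradient at a given point.

\begin{lemma}\label{lem:grad}
There is $c>0$ such that for every $\sigma\in\Ss(\delta,K)$ and $x_0\in\overline\Omega$, some $w$ with $\|w\|_{H^1}\le1$ satisfies $|\nabla\Pp_\sigma w(x_0)|\ge c$.
\end{lemma}

\begin{proof}
For fixed $w$, the map $(\sigma,x_0)\mapsto\nabla\Pp_\sigma w(x_0)$ is continuous on the compact set $\Ss(\delta,K)\times\overline\Omega$, by the energy estimate and the $C^{1,\delta}$ bound. So it suffices to rule out that $\partial_1\Pp_\sigma w(x_0)=0$ for all $w$. Suppose that this happens.

Let $u^0$ solve $L_\sigma u^0=0$ in $B(x_0,2r)$ with boundary values $x_1$. After rescaling to the unit ball, the coefficient tends to a constant in $C^\delta$ as $r\to0$. Hence $\partial_1u^0(x_0)\ne0$ for some small $r$. By the interior estimate there is $h\in L^2(B(x_0,r))$ such that $\int hu\,dx=\partial_1u(x_0)$ for all solutions $u\in H^1(B(x_0,r))$.

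By our supposition and \eqref{eq:green}, the function $Z=\Gg_\sigma h$ solves $L_\sigma Z=h$ in $\R^d$. Then \eqref{eq:carl} gives $\|e^{\rho\cdot(x-x_0)}Z\|_2\le Ke^{r|\rho|}\|h\|_2$. Letting $\rho\to\infty$ in each rational direction shows that $Z$ is supported in $\overline{B(x_0,r)}$. It follows that $\partial_1u^0(x_0)=\int\sigma\nabla Z\cdot\nabla u^0\,dx=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:stab}
There is $\theta=\theta(d,\delta)>0$ such that all $\sigma_1,\sigma_2\in\Ss(\delta,K)$ satisfy
\[
\|\sigma_1-\sigma_2\|_\infty\le C\big(\log(2+1/\Ee)\big)^{-\theta},
\]
where $C=C(\delta,K,\Omega,B)$. In particular, $\sigma\mapsto\Lambda_\sigma$ is injective on $\Ss$.
\end{theorem}

\begin{proof}
Let $G=\sigma_2/\sigma_1-1$. This function is supported in $\overline\Omega$ and bounded in $C^\delta\cap H^{1/2+\delta}$. Choose $x_0\in\overline\Omega$ where $|G|$ is largest, take $w$ from Lemma \ref{lem:grad} for $(\sigma_1,x_0)$, and put
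\[
u_i=\Pp_{\sigma_i}w,\qquad F=\sigma_1\nabla u_1,\qquad \varrho=\|u_1-u_2\|_{L^2(B)} .
\]
In $B$ we have
\begin{equation}\label{eq:transport}
\nabla\cdot F=0,\qquad \nabla\cdot(GF)=\nabla\cdot\big(\sigma_2\nabla(u_1-u_2)\big).
\end{equation}
Interpolation with the $C^{1,\delta}$ bound shows that $\nabla(u_1-u_2)$ has $L^2$ norm at most $C\varrho^{\delta/2}$ within distance one of $\Omega$.

We use a commutator argument of the kind in \cite{CET}. A subscript $r\in(0,\frac12]$ denotes mollification at scale $r$. Since $F$ is bounded within distance $2$ of $\Omega$, and $\|G(\cdot-y)-G\|_2\le C|y|^{1/2+\delta}$, we have
\[
\|(GF)_r-G_rF_r\|_2\le Cr^{1/2+\delta},\qquad \|\nabla(u_1G_r)\|_2\le Cr^{\delta-1/2}.
\]
As $\nabla\cdot F_r=0$ near the support of $G_r$,
\[
\int G_rF_r\cdot\nabla(u_1G_r)\,dx=\frac12\int G_r^2\,F_r\cdot\nabla u_1\,dx=\frac12\int G^2\sigma_1|\nabla u_1|^2dx+O(r^\delta).
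\]
Mollify the second equation in \eqref{eq:transport} and test it with $u_1G_r$. The last two displays give
\[
\int G^2\sigma_1|\nabla u_1|^2dx\le C\big(r^\delta+r^{-1/2}\varrho^{\delta/2}\big).
\]
Taking $r=c\varrho^{\delta/2}$, or letting $r\to0$ if $\varrho=0$, bounds the integral by $C\varrho^{\delta^2/2}$.

On a ball about $x_0$ of radius $c\|G\|_\infty^{1/\delta}$ we have $|G|\ge\frac12\|G\|_\infty$ and $|\nabla u_1|\ge c$. Hence $\|G\|_\infty^{2+d/\delta}\le C\varrho^{\delta^2/2}$, and Lemma \ref{lem:transfer} completes the proof.
\end{proof}

For smooth conductivities, logarithmic stability is due to Alessandrini \cite{Ale}, and a modulus of this type cannot be avoided \cite{Man}. We have not tried to optimise $\theta$.

\subsection{Carleman estimates for prior draws}

We now verify \eqref{eq:carl} for the prior. The tool is the matrix Bernstein inequality \cite[Theorem 1.6]{Tro}. Let $Y_1,Y_2,\dots$ be finitely many independent centred complex $n\times n$ matrices with $\|Y_l\|\le b$. If $\|\sum\E Y_lY_l^*\|$ and $\|\sum\E Y_l^*Y_l\|$ are at most $\varsigma^2$, then
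\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\sum Y_l\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{\varsigma^2+bx/3}\Big),\qquad x>0.
\end{equation}

\begin{proposition}\label{prop:small}
Assume \eqref{eq:A}. Let $0<\delta<\delta_*$, and let $\mathcal R\subset\R^d$ be a deterministic set whose points are at mutual distance at least one. For $\rho\in\mathcal R$ choose $J$ with $2^J\le\lambda<2^{J+1}$, and form $H$ and $V$ with $g_1=f_{\le J}$ and $g_2=f_{>J}$. Almost surely, all but finitely many $\rho\in\mathcal R$ satisfy
\begin{equation}\label{eq:small}
\|H\|_\infty\le\lambda^{-\delta},\qquad \|H\,Dv\|_2\le\lambda^{-\delta}\|v\|_\X\ \text{ for all }v\in\X,\qquad \|V\|\le\lambda^{-\delta}.
\end{equation}
\end{proposition}

\begin{proof}
Call an event depending on $\rho$ negligible if its probability is at most $C\lambda^Ce^{-c\log^2\lambda}$, with deterministic constants. These probabilities are summable over $\mathcal R$, so negligible events can be ignored. Other constants in the proof may depend on the realisation through \eqref{eq:coef}. Fix $\epsilon>0$ with $\delta+3\epsilon<\delta_*$.

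\emph{Step 1: the tree.} Let $N_j$ be the smallest number such that
\[
\sum_{\nu\in T_j}\int_{\widetilde Q_\nu}|Dv|^2dx\le N_j\|v\|_\X^2\qquad\text{for all }v\in\X .
\]
With $\bar\beta=\max\{\beta,\frac12\}$, we claim that outside a negligible event
\begin{equation}\label{eq:Nj}
N_j\le C\lambda^{1+2\epsilon}\,\bar\beta^{\min\{j,J\}}\qquad\text{for all }j\ge0 .
\end{equation}
For $j>J$, nesting and bounded overlap give $N_j\le CN_J$. By Lemma \ref{lem:free}(i), the component in $\X^\sharp$ contributes only a constant, which is allowed since $\lambda\bar\beta^J\ge1$. So we may take $j\le J$ and $v\in\X^\flat$.

Fix $y\in[-L,L]^d$. For $0\le l\le J$, let $A_l$ be the positive operator on $\X^\flat$ with quadratic form $\int_{\tau_l+y}|Dv|^2dx$. Condition on the tree up to level $l-1$. Then $A_l-\beta A_{l-1}$ is a sum of independent centred operators, one for each child of a node in $T_{l-1}$. By Lemma \ref{lem:free}(iii), their norms are at most $b_l=C\lambda2^{-l}$, and we may take $\varsigma^2=b_l\|A_{l-1}\|$. We apply \eqref{eq:bern} with $x=\epsilon\beta\|A_{l-1}\|+b_l\log^2\lambda$. Outside a negligible event,
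\[
\|A_l\|\le(1+\epsilon)\beta\|A_{l-1}\|+C\lambda2^{-l}\log^2\lambda,\qquad 1\le l\le J .
\]
Since $\|A_0\|\le C\lambda$ and $\log_2(1+\epsilon)<2\epsilon$, iteration gives $\|A_j\|\le C\lambda^{1+2\epsilon}\bar\beta^j$.

Each $\widetilde Q_\nu$ on level $j$ is the union of the translates $Q_\nu+y$ with $y\in2^{-j}\{-L,\dots,L\}^d$. Over all $j\le J$ there are $O(\log\lambda)$ such vectors $y$. A union bound proves \eqref{eq:Nj}.

\emph{Step 2: the weight $H$.} Put $a_j=2^{-\alpha j}\min\{1,2^j/\lambda\}$. By \eqref{eq:coef},
\[
H\le C\sum_j(1+j)a_j\sum_{\nu\in T_j}\mathbf 1_{\widetilde Q_\nu}.
\]
This gives the first bound in \eqref{eq:small}.

The definition of $\delta_*$ gives $2^{-\alpha}(2\bar\beta)^{1/2}\le2^{-\delta_*}$. For $j\le J$, estimate \eqref{eq:Nj} therefore yields
\[
a_jN_j^{1/2}\le C\lambda^\epsilon(2^j/\lambda)^{1/2}2^{-\delta_*j}\le C\lambda^{\epsilon-\delta_*}.
\]
For $j>J$ it yields $a_jN_j^{1/2}\le C\lambda^{\epsilon-\delta_*}2^{-\alpha(j-J)}$. Hence
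\begin{equation}\label{eq:sum}
\sum_j(1+j)a_jN_j^{1/2}\le C\lambda^{2\epsilon-\delta_*}.
\end{equation}
The triangle inequality and bounded overlap now give $\|H\,Dv\|_2\le C\lambda^{2\epsilon-\delta_*}\|v\|_\X$, which implies the second bound.

\emph{Step 3: the coefficients.} Suppose that $v$ or $w$ lies in $\X^\sharp$. Then \eqref{eq:VW}, Step 2 and Lemma \ref{lem:free}(i) give $|V(v,w)|\le C\lambda^{2\epsilon-\delta_*}\|v\|_\X\|w\|_\X$. It remains to bound $V$ on $\X^\flat\times\X^\flat$.

Write $V=\sum_{\nu\in T,\ell}X^\ell_\nu V^\ell_\nu$. For fixed $\rho$, this series converges absolutely on the finite-dimensional space $\X^\flat$. Let $\nu$ be on level $j$, and let $v\in H^1(\Q)$ and $w\in\X$. Lemma \ref{lem:free}(iii) gives
\begin{equation}\label{eq:single}
|V^\ell_\nu(v,w)|\le Ca_j\min\{1,2^j/\lambda\}\int_{\widetilde Q_\nu}|Dv||Dw|\,dx\le Ca_j\|Dv\|_{L^2(\widetilde Q_\nu)}\|w\|_\X .
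\end{equation}
The same bound holds for $V^\ell_\nu(w,v)$.

Condition on $T$ and on all the $|X^\ell_\nu|$. The signs of the coefficients remain independent and symmetric. Represent the forms $X^\ell_\nu V^\ell_\nu$ by matrices in an orthonormal basis of $\X^\flat$, and let $\varsigma^2$ be the larger of their two variance norms. By \eqref{eq:single} and \eqref{eq:sum},
\[
\varsigma^2\le C\sum_j(1+j)^2a_j^2N_j\le C\lambda^{4\epsilon-2\delta_*}.
\]
Each summand has norm at most $\varsigma$. Apply \eqref{eq:bern} to the partial sums with $b=\varsigma$ and $x=\varsigma\log^2\lambda$, and pass to the limit. Outside a negligible event, the norm of $V$ on $\X^\flat$ is at most $\varsigma\log^2\lambda$. This proves the third bound.
\end{proof}

\begin{theorem}\label{thm:random}
Let $f$ be given by \eqref{eq:f}, assume \eqref{eq:A}, and let $0<\delta<\delta_*$. Almost surely, for every real $f_0\in C^2_c(\Omega)$ there is $K<\infty$ such that $e^{f_0+f}\in\Ss(\delta,K)$.
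\end{theorem}

\begin{proof}
The required regularity is \eqref{eq:reg}. For any finite set of $\rho$, estimate \eqref{eq:carl} with some $K$ follows from the coercivity of $L_\sigma$ on $H^1_0(B)$. So we consider large $\rho\in\Z^d$ for which \eqref{eq:small} holds.

Use \eqref{eq:liou} with $g_1=f_0+f_{\le J}$ and $g_2=f_{>J}$. The function $f_0$ adds at most $C/\lambda$ to $H$. By Lemma \ref{lem:free}(i), it adds at most $C\lambda^{-1/2}$ and $C/\lambda$ to the second and third bounds in \eqref{eq:small}. Hence \eqref{eq:VW} gives $\|V+W\|\le C\lambda^{-\delta}\le\frac12$.

Let $u\in H^1_0(B)$ satisfy $\|e^{\rho\cdot x}L_\sigma u\|_*=1$, and put $v=e^{\rho\cdot x+g_1/2}u\in\X$. Fix a radial cut-off $\chi\in C_c^\infty(\Q)$ that equals one near $\overline B$. By \eqref{eq:liou},
\[
(P+V+W)v=F,\qquad F(w)=\langle e^{\rho\cdot x}L_\sigma u,\chi e^{-g_1/2}w\rangle .
\]
Since $|g_1|\le C$ and $|\nabla g_1|\le\lambda$, we have $|F(w)|\le C\|Dw\|_{L^2(\Q)}$. Lemma \ref{lem:free}(i) now gives
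\[
\|v\|_\X\le2\|F\|_{\X^*}\le C\lambda^{1/2},\qquad \|Dv\|_2\le C\lambda .
\]
Finally, write $v=P^{-1}F-P^{-1}(V+W)v$. We apply part (iv) of Lemma \ref{lem:free} to the first term and part (iii) to the second:
\[
\|v\|_{L^2(B(y,1/\lambda))}\le C\lambda^{-1}(\log\lambda)^{1/2}+C\lambda^{-1-\delta}\|v\|_\X\le C\lambda^{-1/2-\delta}.
\]
Multiplication by $e^{-g_1/2}$ preserves these bounds up to a constant, and \eqref{eq:carl} follows.
\end{proof}

The coefficients are almost surely non-zero, so $f$ determines $T$. Theorems \ref{thm:stab} and \ref{thm:random} therefore give the following.

\begin{corollary}
Let $f$ and $f'$ be random tree Besov variables that satisfy \eqref{eq:A}, with $C^2$ wavelets supported in $\Omega$. They may be dependent, and their parameters and wavelets may differ. Almost surely,
\[
\Lambda_{\exp(f_0+f)}=\Lambda_{\exp(f_0'+f')}\quad\Longrightarrow\quad f_0+f=f_0'+f'
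\]
for all real $f_0,f_0'\in C^2_c(\Omega)$. In particular, on a set of full prior measure, $\Lambda_{e^f}$ determines $f$, the tree $T$ and the fractal $\tau$.
\end{corollary}

\section{Reconstruction from boundary data}\label{sec:rec}

\subsection{The scattering transform images the fractal}

In this subsection $\sigma=e^f$, and $\hat h(\xi)=\int h(x)e^{-i\xi\cdot x}dx$. Fix $\xi\in\R^d$ and orthonormal vectors $\omega,\omega'$ perpendicular to $\xi$, and put $z=\omega+i\omega'$. For large $\lambda=2^J$ set
\[
\rho=-\lambda\omega,\qquad \zeta=\lambda\omega+i\Big(\sqrt{\lambda^2-|\xi|^2/4}\;\omega'-\frac\xi2\Big),\qquad \zeta'=-\zeta-i\xi .
\]
Then $e^{\zeta\cdot x}$ and $e^{\zeta'\cdot x}$ are harmonic, and $\zeta\cdot\zeta'=-|\xi|^2/2$.

Write $\Bb_\sigma(u,\varphi)=\int_\Q\sigma\nabla u\cdot\nabla\varphi\,dx$. We look for $u\in e^{\zeta\cdot x}+e^{-\rho\cdot x}\X$ such that
\begin{equation}\label{eq:bie}
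\Bb_1(u-e^{\zeta\cdot x},\varphi)+\langle(\Lambda_\sigma-\Lambda_1)u,\varphi\rangle=0\qquad\text{for all }\varphi\in e^{\rho\cdot x}\X,
\end{equation}
where the pairing is bilinear and taken on $\partial\Omega$. This is the weak form of the boundary integral equation of \cite{Nac,Nov}, with H\"ahner's fundamental solution in place of Faddeev's. When \eqref{eq:bie} has a unique solution, we define the scattering transform by
\[
\st(\xi,\zeta)=\langle(\Lambda_\sigma-\Lambda_1)u,e^{\zeta'\cdot x}\rangle .
\]
It is computed from $\Lambda_\sigma$ alone.

\begin{theorem}\label{thm:fractal}
Assume $\alpha>0$ and $\frac12<t<1$, and fix $\xi$ and $z$ as above. Almost surely, \eqref{eq:bie} has a unique solution for all large $J$, and
\[
\lim_{J\to\infty}\lambda^{2t-2}\,\st(\xi,\zeta)=\mathfrak c(z)\,\hat\mu(\xi).
\]
The constant is deterministic. With $z_n=2^{-n}z$, and $X$ distributed as the coefficients,
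\begin{equation}\label{eq:c}
\mathfrak c(z)=\frac{\E X^2}{(2\pi)^d}\sum_{n\in\Z}2^{(2-2t)n}\sum_\ell\int_{\R^d}\frac{(z_n\cdot y)^2}{|y|^2-2iz_n\cdot y}\,|\widehat{\Psi^\ell}(y)|^2\,dy .
\end{equation}
Moreover $\int_0^{2\pi}\mathfrak c(e^{i\phi}z)\,d\phi>0$. Thus for every $\xi$ there is an admissible $z$ with $\mathfrak c(z)\ne0$.
\end{theorem}

\begin{proof}
The assumptions give $\gamma>d-2>0$, so $\mu$ is defined. Fix $\delta\in(0,\delta_*)$. By Proposition \ref{prop:small} with $\mathcal R=\{-2^J\omega:J\ge1\}$, we may assume \eqref{eq:small}.

\emph{Step 1: an interior formula.} A solution of \eqref{eq:bie} is harmonic in $\Omega$. Replace it there by the $\sigma$-solution with the same trace. This gives a one-to-one correspondence with the solutions $u\in e^{\zeta\cdot x}+e^{-\rho\cdot x}\X$ of the first equation in
\begin{equation}\label{eq:vol}
\Bb_\sigma(u,\varphi)=\Bb_1(e^{\zeta\cdot x},\varphi)\ \ (\varphi\in e^{\rho\cdot x}\X),\qquad \st=\Bb_\sigma(u,e^{\zeta'\cdot x})-\Bb_1(u,e^{\zeta'\cdot x}),
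\end{equation}
and the second equation gives the scattering transform. Problem \eqref{eq:vol} also makes sense for $\sigma=e^{qf}$ with $q\in\mathbb C$. We denote the resulting value by $\st(q)$.

Set $v_0=e^{(\zeta+\rho)\cdot x}$ and $w_0=e^{(\zeta'-\rho)\cdot x}$, so that $|Dv_0|,|Dw_0|\le2\lambda$. Apply \eqref{eq:liou} with $g_1=qf_{\le J}$ and $g_2=qf_{>J}$, and write the perturbation as $U_q=qV+W_q$. A pairing in \eqref{eq:vol} with a solution of the corresponding equation is unchanged when the other function is altered on a compact subset of $\Omega$. So the substitution $u=e^{-\rho\cdot x-g_1/2}(v_0+\psi)$, with $\psi\in\X$, turns \eqref{eq:vol} into
\begin{equation}\label{eq:LS}
(P+U_q)\psi=-U_q(v_0,\cdot),\qquad \st(q)=U_q(v_0+\psi,w_0).
\end{equation}
For $|q|\le\lambda^{\delta/2}$ and large $J$, estimates \eqref{eq:VW} and \eqref{eq:small} give $\|U_q\|\le\frac12$. Hence the solution exists and is unique, and $\st(q)$ is holomorphic in this disc.

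\emph{Step 2: reduction to the quadratic term.} Consider the non-negative quadratic form
\[
\Nn(f)=\lambda^{-2}\|\Delta f_{\le J}\|_2^2+\|\nabla f_{\le J}\|_2^2+\lambda^2\|f_{>J}\|_2^2+\|V(v_0,\cdot)\|_{\X^*}^2+\|V(\cdot,w_0)\|_{\X^*}^2 .
\]
By \eqref{eq:VW}, we have $|W_q(v_0,w_0)|\le C|q|^2\Nn(f)$. By \eqref{eq:VW} and \eqref{eq:small}, the functionals $W_q(v_0,\cdot)$ and $W_q(\cdot,w_0)$ have norm at most $C|q|^2\lambda^{-\delta}\Nn(f)^{1/2}$. Also $V(v_0,w_0)=-\frac12|\xi|^2\hat f(\xi)$. Thus \eqref{eq:LS} gives
\[
\big|\st(q)+\tfrac12q|\xi|^2\hat f(\xi)\big|\le C|q|^2\Nn(f),\qquad |q|\le\lambda^{\delta/2}.
\]
Let $\st_2(f)$ be the coefficient of $q^2$ in $\st(q)$. Cauchy's estimates yield
\begin{equation}\label{eq:taylor}
\st(\xi,\zeta)=-\tfrac12|\xi|^2\hat f(\xi)+\st_2(f)+O\big(\lambda^{-\delta/2}\Nn(f)\big).
\end{equation}

For a node on level $j$, estimate \eqref{eq:single} gives $\Nn(f^\ell_\nu)\le C\lambda^2a_j^22^{-jd}$. Equivalently,
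\begin{equation}\label{eq:diag}
2^{j\gamma}\Nn(f^\ell_\nu)\le C2^{-2tj}\min\{2^j,\lambda\}^2 .
\end{equation}
Since $0<t<1$, summing over $j$ gives $\E\Nn(f)\le C\lambda^{2-2t}$. By Markov's inequality and the Borel--Cantelli lemma, the error term in \eqref{eq:taylor} is almost surely $o(\lambda^{2-2t})$. So is the first term, which does not depend on $J$.

\emph{Step 3: concentration.} By \eqref{eq:LS},
\[
\st_2(f)=\lim_{q\to0}q^{-2}W_q(v_0,w_0)-V\big(P^{-1}V(v_0,\cdot),w_0\big).
\]
This is a quadratic form in the coefficients of $f$, and $|\st_2|\le C\Nn$ for all real coefficients. For fixed $J$, both forms are continuous in the $L^2$ norm of $f$. So we may argue with finite sums and pass to the limit.

The matrix of $\Nn$ has bounded operator norm. To see this, take a coefficient sequence of $\ell^2$ norm one. The derivatives of order $n\le2$ of its level $j$ part have $L^2$ norm at most $C2^{j(n-\alpha-d/2)}$. By \eqref{eq:VW} applied to the two terms of $V$, and by Lemma \ref{lem:free}(i), level $j$ contributes at most
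\[
C2^{-j(\alpha+d/2)}\big(2^j+\lambda^{3/2}\min\{1,2^j/\lambda\}^2\big)\le C2^{-j(\alpha+(d-3)/2)}
\]
to $\Nn^{1/2}$. Here we used that $V$ contains only $\Delta g_1$ and $g_2$. These numbers are summable because $d\ge3$.

Condition on $T$, and let $S$ be the symmetric matrix of the real or the imaginary part of $\st_2$. Then $-C\Nn\le S\le C\Nn$. Evaluating $\Nn$ on an orthonormal eigenbasis of $S$ shows that
\[
\operatorname{tr}S^2\le C\|\Nn\|\operatorname{tr}\Nn\le C\operatorname{tr}\Nn .
\]
A quadratic form with matrix $S$, in independent centred variables with bounded fourth moments, has variance at most $C\operatorname{tr}S^2$. By \eqref{eq:diag},
\[
\E\big|\st_2(f)-\E(\st_2(f)\,|\,T)\big|^2\le C\,\E\operatorname{tr}\Nn\le C\lambda^{2-2t}.
\]
Chebyshev's inequality and the Borel--Cantelli lemma give $\st_2(f)-\E(\st_2(f)\,|\,T)=o(\lambda^{2-2t})$ almost surely.

\emph{Step 4: the conditional mean.} The function $\st(q)$ is defined by \eqref{eq:vol}, so for small $q$ it does not depend on the splitting of $f$. We may therefore compute $\st_2$ with $g_1=0$. Expanding $P^{-1}$ in the Fourier basis gives, for a finite wavelet sum $h$,
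\begin{equation}\label{eq:t2}
\st_2(h)=-\frac{|\xi|^2}4\widehat{h^2}(\xi)+\frac1{(2\pi R)^d}\sum_{\eta\in\LL-\operatorname{Im}\zeta}\frac{(\zeta\cdot\eta)\,(\zeta'\cdot(\xi-\eta))}{|\eta|^2-2i\zeta\cdot\eta}\,\hat h(\eta)\hat h(\xi-\eta).
\end{equation}
Translating $h$ by $x$ multiplies this expression by $e^{-i\xi\cdot x}$. Hence
\begin{equation}\label{eq:mean}
\lambda^{2t-2}\,\E(\st_2(f)\,|\,T)=\E X^2\sum_{j\ge0}\hat\mu_j(\xi)\sum_\ell\lambda^{2t-2}2^{j\gamma}\,\st_2(f^\ell_{(j,0)}).
\end{equation}
Write $j=J+n$. By \eqref{eq:diag}, the inner sum is at most $C2^{-2tn}\min\{2^n,1\}^2$ in absolute value. This bound is summable over $n\in\Z$ and uniform in $J$ and $z$. The sequence $\hat\mu_j(\xi)$ converges to $\hat\mu(\xi)$ almost surely. By dominated convergence, it remains to find the limit for fixed $n$.

Substitute $\eta=2^jy$ in \eqref{eq:t2}, and note that $2^{-j}\zeta\to z_n$ and $2^{-j}\zeta'\to-z_n$. The first term of \eqref{eq:t2} contributes $O(\lambda^{-2})$ to \eqref{eq:mean}. The second becomes $2^{(2-2t)n}(2\pi)^{-d}$ times a Riemann sum of mesh $2^{-j}/R$. Its integrand converges to the integrand in \eqref{eq:c}, locally uniformly away from the zeros of the denominator.

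By Lemma \ref{lem:free}(ii), the points where the rescaled denominator has modulus below a small $\epsilon$ contribute $O(\epsilon)$ for large $J$. The points with $|y|>Y$, for large $Y$, contribute $O(Y^{-2})$. This is because the quotient is bounded there and Parseval's identity applies to $\nabla\Psi^\ell$. So the Riemann sums converge to the absolutely convergent integral in \eqref{eq:c}, and the limit formula follows.

\emph{Step 5: the constant does not vanish identically.} Put $a=2ie^{i\phi}z_n\cdot y$. When $z$ is replaced by $e^{i\phi}z$, the quotient in \eqref{eq:c} equals
\[
\frac14\Big(a+|y|^2+\frac{|y|^4}{a-|y|^2}\Big).
\]
Its mean over $\phi$ is $|y|^2/4$ if $|a|>|y|^2$, and zero if $|a|<|y|^2$. The series \eqref{eq:c} converges uniformly in $\phi$, and each $\widehat{\Psi^\ell}$ is a non-zero entire function. Hence the mean of $\mathfrak c(e^{i\phi}z)$ is positive. Each vector $e^{i\phi}z$ is admissible for the same $\xi$.
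\end{proof}

Applying the theorem to all rational $\xi$ recovers the measure $\mu$, its support $\tau$ and, when $\tau\ne\emptyset$, the dimension $\gamma$. The conductivity does not have to be reconstructed first.

The theorem also suggests why the threshold $t=1/2$ appears. Heuristically, the fine scales act like a potential of size $\lambda^{2-2t}\mu$, while a linear weight absorbs potentials only up to order $\lambda$. We do not know whether uniqueness itself fails for $t\le1/2$.

\subsection{Posterior contraction}

We return to the noisy data \eqref{eq:data} with $\sigma=e^f$. Let $\Pi(\cdot\,|\,M)$ denote the conditional law of $f$ given $M$.

\begin{theorem}\label{thm:post}
Assume \eqref{eq:A}. There is $\theta'>0$ such that
\[
\E\,\Pi\big(f':\ \|f'-f\|_\infty>|\log\varepsilon|^{-\theta'}\ \big|\ M\big)\to0\qquad\text{as }\varepsilon\to0,
\]
where the expectation is over $f\sim\Pi$ and the independent noise.
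\end{theorem}

\begin{proof}
Let $f'$ be a posterior draw, conditionally independent of $f$ given $M$. Then $(f',M)$ has the same law as $(f,M)$. So $f'\sim\Pi$, and \eqref{eq:data} holds for $f'$ with a standard Gaussian array $w'$. With $A=\Lambda_{e^f}-\Lambda_{e^{f'}}$ we get
\[
\langle A\phi_m,\phi_n\rangle=\varepsilon(w'_{mn}-w_{mn}).
\]

Fix $\delta\in(0,\delta_*)$ and put $N=\lceil\varepsilon^{-1/2}\rceil$. Consider the event
\[
e^f,\ e^{f'}\in\Ss(\delta,K),\qquad \sum_{m,n\le N}|w'_{mn}-w_{mn}|^2\le KN^2 .
\]
By Theorem \ref{thm:random} and Markov's inequality, its probability tends to one as $K\to\infty$, uniformly in $\varepsilon$. We work on this event.

For $\sigma=e^f$ or $e^{f'}$ we have $\langle(\Lambda_\sigma-\Lambda_1)\phi,\psi\rangle=\int(\sigma-1)\nabla u\cdot\nabla v\,dx$, where $u$ is the $\sigma$-solution with trace $\phi$ and $v$ is the harmonic extension of $\psi$. The function $\sigma-1$ is supported in a fixed compact subset of $\Omega$. Hence $|\langle A\phi,\psi\rangle|\le C\|\phi\|_{H^{1/2}}\|\psi\|_{L^2}$, and by symmetry the two norms can be exchanged.

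Let $\pi_N$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_N$. Weyl's law gives $\|I-\pi_N\|_{H^{1/2}\to L^2}\le CN^{-1/(2d-2)}$. Therefore
\[
\|A\|_{H^{1/2}\to H^{-1/2}}\le C\|\pi_NA\pi_N\|_{L^2\to L^2}+CN^{-1/(2d-2)}\le C\varepsilon N+CN^{-1/(2d-2)}\le C\varepsilon^{1/(4d-4)}.
\]
Theorem \ref{thm:stab} now gives $\|f-f'\|_\infty\le C_K|\log\varepsilon|^{-\theta}$. For any $\theta'\in(0,\theta)$, the claim follows by letting $\varepsilon\to0$ and then $K\to\infty$.
\end{proof}

\end{document}
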